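# Combining Biomarkers Under an Unknown Link: Convex Surrogates for the AUC Need Exponential Size to Have Polynomial Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomarker combinations are usually judged by the area under the ROC curve (AUC) but fitted by minimizing a surrogate loss. Nonconvex surrogates such as the ramp loss follow the AUC closely, at the price of local optima. We ask whether a convex surrogate could do as well when disease risk is an unknown monotone Lipschitz function of a linear combination of $d$ bounded markers. We allow any bounded convex loss of a fixed number of subjects, any parametrization, and any rule for turning the fitted parameter into a score. Suppose that minimizing the loss to an accuracy polynomial in $\varepsilon/d$ guarantees an AUC within $\varepsilon$ of the best. We prove that, already for an inverse-polynomial $\varepsilon$, the surrogate must then have size $2^{\Omega(d)}$. Size means dimension or, in a Hilbert space, Lipschitz constant times diameter. The bound survives oracle tuning over a polynomial grid and any fixed number of successive convex fits. In contrast, the ramp loss gives such a guarantee with $d$ parameters, and the model can be learned in polynomial time. The result concerns guarantees for approximate minimizers, and it does not exclude convex programs solved to superpolynomially small error.

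**Keywords:** AUC; biomarker combination; convex surrogate; kernel; lower bound; ramp loss; single-index model

## 1. Introduction

A diagnostic or prognostic study often ends by reducing a panel of biomarkers to one score. The usual measure of the score's quality is its AUC, the chance that it ranks a case above a control. A standard model for this task takes the risk of disease to be an unknown increasing function of a linear combination of the markers [1, 2]. That combination then has the largest AUC among all scores.

The empirical AUC is discontinuous, so most methods optimize something else. Fong, Yin and Huang [3] call a criterion single-indexed if it sums over subjects and double-indexed if it sums over case-control pairs. Logistic regression and the support vector machine (SVM) are convex and single-indexed. SVM-AUC [4] is convex and double-indexed. The smoothed AUC [5] and the ramp AUC of [3] give up convexity to stay closer to the AUC, and the ramp AUC is minimized through a sequence of convex programs.

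It is natural to ask whether giving up convexity is necessary. A better loss, a richer kernel or extra parameters for the link might give one convex program with the same guarantees. Such guarantees normally take the form of a *regret bound*, which says that a small excess surrogate risk forces a small loss of AUC [6, 7, 8]. For common convex losses, these bounds measure the excess risk against all measurable scores, so they face the curse of dimensionality.

Three groups of negative results are known.

- The first treats losses of a particular form applied to a linear score [9, 10, 11]. Daniely, Linial and Shalev-Shwartz [12] allow any kernel, but their labels are adversarial.
- The second bounds the dimension of a general convex surrogate by geometric or topological arguments [13, 14]. These arguments reflect the difficulty of representing the optimal predictions, whereas our optimal score has only $d$ coefficients.
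- The third, due to Feldman, Guzmán and Vempala [15], is closest to our result. It rules out general convex relaxations of problems that are hard for statistical query algorithms, which see the data only through approximate expectations. It does not apply here, since our model is learned in polynomial time by algorithms of that kind [16, 17, 18].

A square-root limit on regret bounds is also known for smooth, locally strongly convex surrogates [19]. None of these results excludes a small convex surrogate with a polynomial regret bound in the semiparametric model.

In this paper we show that no such surrogate exists. Section 2 defines the class of methods and states the lower bound. It also shows that polynomial bounds return if the loss may be nonconvex, the link is known, the size is exponential, or many fits are allowed. Section 3 constructs the hard distributions and explains the argument, which is to our knowledge a new way of bounding convex surrogates. Section 4 discusses the scope of the result. Proofs are in the Appendix.

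## 2. Convex Surrogates for the AUC

Let $\mathcal M_d$ be the set of distributions of $Z=(X,Y)$ on $[-1,1]^d\times\{0,1\}$ with $\Pr(Y=1)=1/2$ and

$$p(x):=\Pr(Y=1\mid X=x)=G(\beta^Tx),\qquad \|\beta\|_1\le 1,$$

where $G:[-1,1]\to[0,1]$ is nondecreasing and 2-Lipschitz. Restricting the model in these ways only strengthens a lower bound. All logarithms are to base 2.

Let $X'$ be an independent copy of $X$, and count ties as one half. By symmetrization, the AUC of a score $f$ is $\frac12+\mathbb E[\{p(X)-p(X')\}\operatorname{sgn}\{f(X)-f(X')\}]$. Its shortfall from the best AUC is therefore

$$\operatorname{Reg}_P(f)=\mathbb E\Big[|p(X)-p(X')|-\{p(X)-p(X')\}\operatorname{sgn}\{f(X)-f(X')\}\Big].\tag{1}$$

For a randomized score, the expectation includes the randomization. The integrand lies between $0$ and $2|p(X)-p(X')|$. When it is positive, $|p(X)-p(X')|\le|f(X)-p(X)|+|f(X')-p(X')|$. Hence

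$$\operatorname{Reg}_P(f)\le4\,\mathbb E|f(X)-p(X)|.\tag{2}$$

An *$m$-indexed surrogate* is a convex set $\Theta$ together with a loss $\ell(\theta;z_1,\dots,z_m)\in[0,1]$, $\theta\in\Theta$. It is *convex* if $\ell$ is convex in $\theta$. Its risk and excess risk are

$$L_P(\theta)=\mathbb E\,\ell(\theta;Z_1,\dots,Z_m),\qquad \mathcal E_P(\theta)=L_P(\theta)-\inf_\Theta L_P,$$

where the $Z_i$ are independent draws from $P$. Single-indexed criteria have $m=1$. Double-indexed criteria have $m=2$ and contain the factor $y_1(1-y_2)$. Any penalty is part of $\ell$. Scaling $\ell$ to $[0,1]$ means that excess risk is measured relative to the range of the loss.

For $N\ge1$, the surrogate has *size at most $N$* if either of the following holds:

- $\Theta$ has dimension at most $N$.
- $\Theta$ lies in a Hilbert space, and its diameter times the Lipschitz constant of $\ell$ in $\theta$ is at most $N$.

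The second case covers kernel methods with infinitely many features.

Analyses often involve several fits and a tuning step. A *procedure with $R$ rounds* fits $R$ surrogates in turn. Each surrogate may depend arbitrarily on the earlier fitted parameters, and the final score is an arbitrary function of all the fitted parameters. The procedure is *$(\alpha,\varepsilon)$-calibrated at $P$* if the final score has $\operatorname{Reg}_P\le\varepsilon$ whenever every fit has $\mathcal E_P\le\alpha$. Here $0<\alpha\le1$.

A *method* is a list of $J$ procedures, such as a grid of kernels and penalties. It is $(\alpha,\varepsilon)$-calibrated on $\mathcal M_d$ if, at each $P\in\mathcal M_d$, at least one of its procedures is. Thus tuning is done by an oracle. The method may depend on $d$ and $\varepsilon$, and no part of it needs to be efficiently computable. Below, a *convex method* has $J$ procedures of $R$ rounds each, and all its surrogates are convex, $m$-indexed and of size at most $N$.

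### Theorem 1 (Tradeoff)

*Let $m,R,s\ge1$ and $k\ge2$ be integers, put $T=Rs$, and suppose that*

$$k\ge32\,mT\log k,\qquad d\ge k(T+1),\qquad 0<\varepsilon\le k^{-26T}.\tag{3}$$

*Every convex method that is $(\alpha,\varepsilon)$-calibrated on $\mathcal M_d$ satisfies*

$$\alpha\le JR\left(\varepsilon^{s/2}+N2^{-k/8}\right).\tag{4}$$

*This remains true if calibration is required only at finitely supported distributions whose link has slope between $1/2$ and $3/2$ over the range of $\beta^TX$. It also remains true with classifiers and excess misclassification probability in place of scores and AUC regret.*

The exponent $s$ in (4) can be made as large as we like. This gives our main conclusion.

### Corollary 1 (Exponential Size)

*Fix integers $m,R,r\ge1$ and let $\varepsilon=d^{-52R(r+1)}$. For all sufficiently large $d$, every convex method that is $(\alpha,\varepsilon)$-calibrated on $\mathcal M_d$ with $J/\alpha\le\varepsilon^{-r}$ has*

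$$N\ge2^{d/(50Rr)}.$$

Since $\varepsilon\le1/d$, every polynomial bound on $J/\alpha$ in $d$ and $1/\varepsilon$ is covered by some $r$. A superpolynomial obstruction appears even with very few markers.

### Corollary 2 (Cost and Number of Rounds)

*Fix $m$, let $\varepsilon$ be sufficiently small, put $\Lambda=\log(1/\varepsilon)$, and let $d\ge\Lambda^3$. Every convex method that is $(\alpha,\varepsilon)$-calibrated on $\mathcal M_d$ with $R\le\Lambda/(60\log\Lambda)$ satisfies*

$$JN/\alpha\ge(1/\varepsilon)^{\Lambda/(250R\log\Lambda)}.$$

*Hence a calibrated convex method with $JN/\alpha\le\varepsilon^{-r}$, where $r\ge1$, needs at least $\Lambda/(250\,r\log\Lambda)$ rounds.*

For penalized kernel methods we can also treat the exact population minimizer. Let $\mathcal H$ be a reproducing kernel Hilbert space with $K(x,x)\le1$. Let $\psi(f;z_1,\dots,z_m)$ be convex and 1-Lipschitz in $f\in\mathcal H$. The *kernel machine with penalty $\lambda$* returns the minimizer $f_P$ of

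$$\mathbb E\{\psi(f;Z_1,\dots,Z_m)-\psi(0;Z_1,\dots,Z_m)\}+\tfrac\lambda2\|f\|_{\mathcal H}^2 .$$

Up to a constant scaling of the loss, this includes kernel logistic regression, the SVM and SVM-AUC. We say that a score is *reported at resolution $\tau$* if independent uniform noise on $[0,\tau]$ is added to each subject's value.

### Corollary 3 (Kernel Machines)

*Let $m,\varepsilon,\Lambda,d$ be as in Corollary 2, and let $\lambda,\tau\in(0,1]$. Take $J$ kernel machines with any such kernels and losses, and with penalties at least $\lambda$. Suppose that at every $P\in\mathcal M_d$ one of their scores, reported at resolution $\tau$, has regret at most $\varepsilon/2$. Then*

$$J/(\lambda\tau)\ge(1/\varepsilon)^{\Lambda/(250\log\Lambda)}.$$

Each restriction behind the lower bound is needed.

### Proposition 1 (Upper Bounds)

*For $0<\varepsilon\le1$, each row of Table 1 is achieved by an $(\alpha,\varepsilon)$-calibrated method with $J=1$. The second row is for the submodel with a given link, and the others are for all of $\mathcal M_d$.*

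**Table 1.** Dropping any one restriction restores a polynomial regret bound.

| Restriction dropped | Loss | Size $N$ | Rounds $R$ | Accuracy $\alpha$ |
|---|---|---|---|---|
| Convexity | ramp AUC | $d$ | 1 | $\varepsilon/16$ |
| Unknown link | matching loss | $d$ | 1 | $\varepsilon^2/128$ |
| Subexponential size | histogram least squares | $\lceil32/\varepsilon\rceil^d$ | 1 | $\varepsilon^2/64$ |
| Few rounds | repeated least squares | $d+O(\varepsilon^{-2})$ | $O(\varepsilon^{-4})$ | $\Omega(\varepsilon^4/N)$ |

These upper bounds use standard arguments and are included for comparison. The first rests on the symmetry of the ramp [20], the second uses the matching loss of [21], and the fourth follows [16, 18].

## 3. Hard Distributions and the Limits of a Convex Fit

### 3.1. Construction of the Distributions

Assume (3). We use $T+1$ blocks of $k$ markers and set any remaining markers to zero. Let $I=\{-k,\dots,k\}$ and $q=2k+1$. The blocks are $x_1,\dots,x_{T+1}\in I^k$, and the marker vector is $X=(x_1,\dots,x_{T+1})/k$.

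The distributions are indexed by *keys* $v=(v_1,\dots,v_{T+1})$. For $t\le T$ we take $v_t\in\{0,1\}^k\setminus\{0\}$, and we take $v_{T+1}\in\{-1,1\}^k$. Random keys are always independent and uniform on these sets. Put $u_t=v_t^Tx_t$. For $1\le t\le T$, let $a_t\in I$ be the residue of $u_t$ modulo $q$, and let $a_0=0$.

For $\xi\in I^k$ and $w\in[-1,1]^k$, define a probability distribution $W(\cdot\mid\xi)$ and a function $\phi_w$ on $I$ by

$$W(\pm j\mid\xi)=\frac{(\pm\xi_j)_+}{2k^2},\qquad \phi_w(\pm j)=\pm2k^2w_j\qquad(1\le j\le k).$$

Put the remaining mass of $W$ at $0$, and set $\phi_w(0)=0$. Then $W(0\mid\xi)\ge1/2$, and

$$\sum_{a\in I}W(a\mid\xi)\,\phi_w(a)=w^T\xi.\tag{5}$$

To generate the markers, draw $x_{T+1}$ uniformly. Then, for $t=T,\dots,1$, draw a residue from $W(\cdot\mid x_{t+1})$, and draw $x_t$ uniformly among the blocks for which $a_t$ equals that residue. Relative to the uniform distribution, the markers have density

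$$\mu=\mu_1\cdots\mu_T,\qquad \mu_t=q\,W(a_t\mid x_{t+1}).$$

To generate the outcome, put $M=\varepsilon^{-1/2}$ and $c_t=(11k^2)^{-t}/(3mM)$, and define

$$\eta_t^w=c_t\{w^Tx_t-\phi_w(a_{t-1})\},\qquad \eta_t=\eta_t^{v_t},\qquad \eta=\sum_{t=1}^{T+1}\eta_t .$$

These terms satisfy

$$|\eta_t^w|\le3k^2c_t,\qquad \sum_t3k^2c_t\le\delta:=\frac1{10mM}.\tag{6}$$

Let $P_v$ be the distribution with marker density $\mu$ and risk $p=(1+\eta)/2$.

### Lemma 1

*(a) Each $P_v$ belongs to $\mathcal M_d$, with a link whose slope is between $1/2$ and $3/2$ over the range of $\beta^TX$.*

*(b) Fix $v_1,\dots,v_T$. Any score, possibly randomized, has regret at most $\varepsilon$ for at most one of the $2^k$ values of $v_{T+1}$. The same holds for the excess misclassification probability of a classifier.*

The best AUC under $P_v$ is close to $1/2$, but this is not essential. Add one marker with coefficient $1/2$. With probability $\rho$, let it be $0$ and draw the rest from $P_v$. Otherwise let it be $\pm1$ with equal chances, set the other markers to zero, and let its sign determine $Y$. Interpolating the link to $G(-1/2)=0$ and $G(1/2)=1$ gives a member of $\mathcal M_{d+1}$ whose best AUC is at least $1-\rho^2/2$. Averaging a surrogate over the added component gives a surrogate for $P_v$ of the same size, and by (1) the regret under the mixture is at least $\rho^2$ times that under $P_v$. So (4) also holds for methods that are $(\alpha,\rho^2\varepsilon)$-calibrated on these mixtures.

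### 3.2. What One Convex Fit Can Learn

The term $\eta_{t+1}$ carries the key $v_{t+1}$. By (5), it averages to zero given $x_{t+1}$. To see the term one must use the residue $a_t$, and computing $a_t$ requires $v_t$. Thus small irregularities of the link conceal each block of coefficients until the preceding block has been found.

Chains of keys have been used to show that interaction is needed in statistical query and locally private learning [22, 23]. Dagan and Feldman [24] proved that interaction is needed for linear classifiers. A chain alone is not enough for our purpose, because one convex program can solve problems that require interaction.

The additional ingredient is a comparison with a distribution outside the model. Let $\Gamma_t$ be the surrogate risk that the minimizer saves because $\eta_t$ uses the correct key. Replace that key in $\eta_t$ by an independent one, and amplify the signal in $\eta_{t+1}$ by a factor of about $M$. The outcomes are noisy enough that the result is still a probability distribution. In it, all keys from $v_t$ onward are concealed, and we show that a convex surrogate of moderate size can save almost nothing from them.

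This comparison gives $M\Gamma_{t+1}\le\Gamma_t$, up to a small error. From one block to the next, the effect on the AUC falls by only a power of $k$, while the effect on the surrogate falls by the much larger factor $M$. The precise statement is as follows.

### Theorem 2 (Limited Progress)

*Assume (3), and let $t_0\ge1$ and $t_1=t_0+s\le T+1$. Fix $v_1,\dots,v_{t_0-1}$ and a convex $m$-indexed surrogate of size at most $N$. There is a point $\bar\theta\in\Theta$, depending only on $v_1,\dots,v_{t_1-1}$, such that*

$$\mathbb E\,\mathcal E_{P_v}(\bar\theta)\le\alpha_1:=\varepsilon^{s/2}+\tfrac12N2^{-k/8},$$

*where the expectation is over $v_{t_0},\dots,v_{T+1}$.*

An approximate fit may therefore advance only $s$ blocks. After $R$ fits, the last key may still be unused.

## 4. Concluding Remarks

We have shown that, when the link is unknown, a bounded convex surrogate for the AUC cannot have both subexponential size and a polynomial regret bound. The obstruction needs no outliers, no nonlinear optimal score and no computational hardness assumption. It supports the decision in [3] to use a nonconvex criterion and to solve a sequence of convex programs. It does not establish that their particular algorithm finds a global optimum.

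The result has three limits. First, it is a worst-case statement about small $\varepsilon$, with constants that we have not optimized, and it does not predict a large loss of AUC in a typical study. Second, it concerns guarantees based on excess surrogate risk or, in Corollary 3, scores of finite resolution. It is not a sample size lower bound for an exactly computed empirical minimizer. Third, we have not determined whether the bounds in Corollary 2 are tight.

## Appendix A: Proofs of Theorems 1 and 2

Condition (3) implies

$$k\ge256,\qquad mT\le k/256,\qquad k^{mT}\le2^{k/32},\qquad M\ge k^{13T}\ge2.$$

Let $\Omega=I^{k(T+1)}\times\{0,1\}$ and $\tilde y=2y-1$. We identify distributions on $\Omega$ and $\Omega^m$ with their densities relative to the uniform distribution, and we write $\langle F,g\rangle$ for the uniform average of $Fg$. Thus

$$P_v=\mu(1+\tilde y\eta),\qquad L_v(\theta):=L_{P_v}(\theta)=\langle P_v^{\otimes m},\ell(\theta)\rangle.$$

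Partial products and sums are written $\mu_{<t}$, $\mu_{\ge t}$, $\eta_{<t}$ and so on.

### Proof of Lemma 1

(a) Put $u=\sum_tc_tu_t$. Then $u/2=\beta^TX$, where $\beta$ has blocks $kc_tv_t/2$, and $\|\beta\|_1\le\delta/6$ by (6).

Both $u$ and $\eta$ are functions of the integer vector $(u_1,\dots,u_{T+1})$. Take two such vectors that first differ at index $t$, ordered so that $\Delta u_t\ge1$. We have $|u_j|\le k^2$, $|\phi_{v_j}|\le2k^2$ and $\sum_{j>t}c_j\le c_t/(10k^2)$. The terms $\phi_{v_j}(a_{j-1})$ with $j\le t$ agree at the two vectors. Hence

$$\Delta u\ge\tfrac45c_t,\qquad|\Delta\eta-\Delta u|\le\tfrac25c_t\le\tfrac12\Delta u.$$

So $(1+\eta)/2$ is a function of $u/2$ with difference quotients in $[1/2,3/2]$. Interpolate linearly and extend by constants to obtain $G$. Finally, $\mu$ is even and $\eta$ is odd in $x$, so $\Pr(Y=1)=1/2$.

(b) A sum of at most $k$ independent uniform variables on $I$ is symmetric and unimodal on at most $2k^2+1$ integers. It therefore equals zero with probability at least $1/(2k^2+1)$. Under $\mu$, it follows that for $t\le T$

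$$\Pr(u_t=0\mid x_{t+1},\dots,x_{T+1})\ge\frac{q\,W(0\mid x_{t+1})}{2k^2+1}\ge\frac1{2k}.$$

Let $w\ne w'$ be two values of the last key. Write $w^Tx_{T+1}=A+B$ and $w'^Tx_{T+1}=A-B$, where $A$ collects the coordinates on which the keys agree. The variables $A$ and $B$ are independent. Also $B$ is symmetric, with $\Pr(B=0)\le1/q$. Each of the events

$$E_\pm=\{u_1=\dots=u_T=0,\ A=0,\ \pm B>0\}$$

thus has probability at least $\pi_0=(2k)^{-T}/(9k^2)$.

On these events, $\eta=c_{T+1}B$ under $w$ and $\eta=-c_{T+1}B$ under $w'$. The marker distribution is the same under both keys. For a pair with one member in $E_+$ and the other in $E_-$, the two integrands in (1) add to $c_{T+1}|B-B'|\ge2c_{T+1}$, whatever the score. So the two regrets add to at least $4c_{T+1}\pi_0^2$.

Excess misclassification probability is the expectation of $|\eta|$ on the set where the classifier disagrees with the sign of $\eta$. The two excess probabilities therefore add to at least $2c_{T+1}\pi_0\ge4c_{T+1}\pi_0^2$. In both cases it remains to note that

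$$2c_{T+1}\pi_0^2=\frac{2}{2673\,mMk^6(44k^4)^T}>\frac1{Mk^{8+5T}}\ge\frac1{M^2}=\varepsilon.\qquad\square$$

### Hidden functions

Let $v'$ be an independent copy of $v$. Fix $t\le T$, and condition on $v_1,\dots,v_{t-1}$ and $v'$. Call a function *known* if it is determined by these keys.

Let $V_i(w)$ be the space of functions on $\Omega$ that depend on block $x_i$ only through $w^Tx_i\bmod q$ and that average to zero over $x_i$. Their dependence on the other blocks and on $y$ is unrestricted. Call a key-dependent function *hidden* if it can be written as

$$\sum_{i=t}^Te_i,\qquad e_i\in V_i(v_i),\qquad|e_i|\le q^{T-t+1}.$$

Put $\kappa=2^{-13k/32}$. Part (b) of the next lemma uses the orthogonality argument of Blum et al. [25].

### Lemma 2

*(a) The functions $\mu_{\ge t}-1$, $\ \tilde y\mu_{\ge t}\eta_{>t}$ and $\tilde y\mu_{\ge t}(\eta_{t+1}-\eta_{t+1}^{v'_{t+1}})$ are hidden.*

*(b) Let $F,\tilde F$ be key-dependent functions on $\Omega$, bounded in absolute value by $2q^T$. Suppose that $F-\tilde F=\sum_{l=1}^nC_lH_l$, where each $H_l$ is hidden, each $C_l$ is known, and $|C_l|\le2q^{t-1}$. Then every known function $g$ from $\Omega^m$ to the unit ball of a Euclidean space satisfies*

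$$\mathbb E\,\big\|\langle F^{\otimes m}-\tilde F^{\otimes m},g\rangle\big\|\le n\kappa .$$

**Proof.** (a) We have

$$\mu_{\ge t}-1=\sum_{i=t}^T(\mu_i-1)\mu_{>i}.$$

The factor $\mu_{>i}$ does not involve $x_i$. The factor $\mu_i$ involves $x_i$ only through $a_i$, and it averages to one over $x_i$. So the $i$th term lies in $V_i(v_i)$, and it obeys the required bound.

For $j>t$ and any $w\in[-1,1]^k$,

$$\mu_{\ge t}\eta_j^w=\sum_{i=t}^{j-2}(\mu_i-1)\mu_{>i}\eta_j^w+\mu_{j-1}\mu_{\ge j}\eta_j^w .$$

The function $\eta_j^w$ involves only $a_{j-1}$ and $x_j$, so the $i$th term of the sum lies in $V_i(v_i)$. The last term lies in $V_{j-1}(v_{j-1})$ by (5). All terms are bounded by $3k^2c_jq^{T-t+1}$. Multiplying by $\tilde y$ and adding gives the other two claims, since $2\delta\le1$.

(b) For distinct nonzero $w,w'\in\{0,1\}^k$ and uniform $x_i$, the residues of $w^Tx_i$ and $w'^Tx_i$ are independent. To see this, condition on all coordinates except one at which $w$ and $w'$ differ. One residue is then fixed and the other is uniform. Hence the $2^k-1$ spaces $V_i(w)$ are mutually orthogonal. The same is true of the spaces $V_{r,i}(w)$ of functions on $\Omega^m$ that lie in $V_i(w)$ as functions of the $r$th observation.

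Now use

$$F^{\otimes m}-\tilde F^{\otimes m}=\sum_{r=1}^mF^{\otimes(r-1)}\otimes(F-\tilde F)\otimes\tilde F^{\otimes(m-r)}.$$

This gives at most $nmT$ terms $Ce$, in which $C$ is known, $|C|\le2q^{t-1}$, $e\in V_{r,i}(v_i)$ for a fixed $r$ and a fixed $i\ge t$, and $|e|\le q^{T-t+1}(2q^T)^{m-1}$.

Let $\Pi_w$ be the orthogonal projection onto $V_{r,i}(w)$, applied coordinatewise. Then

$$\|\langle Ce,g\rangle\|\le\|e\|_2\,\|\Pi_{v_i}(Cg)\|_2,\qquad\sum_w\|\Pi_w(Cg)\|_2^2\le\|Cg\|_2^2.$$

Since $v_i$ is uniform, each term has expected norm at most $(2q^T)^m(2^k-1)^{-1/2}$. Finally,

$$mT(2q^T)^m(2^k-1)^{-1/2}\le k^{3mT}2^{-k/2}\le\kappa.\qquad\square$$

The next lemma is the only place where the size of the surrogate enters.

### Lemma 3

*Consider a convex surrogate of size at most $N$. Let $\omega$ range over a finite probability space with positive weights. Let $\theta_\omega\in\Theta$ have mean $\bar\theta$, and let $Q_\omega$ and $Q_0$ be probability densities on $\Omega^m$. Suppose that $\mathbb E\|\langle Q_\omega-Q_0,g\rangle\|\le\sigma$ for every fixed function $g$ with values in a Euclidean unit ball. Then*

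$$\mathbb E\langle Q_\omega,\ell(\theta_\omega)\rangle\ge\langle Q_0,\ell(\bar\theta)\rangle-\sigma-2N\sqrt\sigma.$$

**Proof.** The point $\bar\theta$ lies in the relative interior of the convex hull of the $\theta_\omega$. For each $z\in\Omega^m$, the restriction of $\ell(\cdot\,;z)$ to this hull therefore has a subgradient $g_z$ at $\bar\theta$. We regard $g_z$ as a linear functional on the span of the vectors $\theta_\omega-\bar\theta$. Put $S(z,\omega)=g_z(\theta_\omega-\bar\theta)$. Then

$$S(z,\omega)\le\ell(\theta_\omega;z)-\ell(\bar\theta;z)\le1,\qquad\mathbb ES(z,\omega)=0,$$

and so $\mathbb E|S(z,\omega)|\le2$. Define

$$A_\omega=\langle Q_\omega,\ell(\theta_\omega)-\ell(\bar\theta)\rangle-\langle Q_0,S(\cdot,\omega)\rangle,\qquad U_\omega=\langle Q_\omega-Q_0,S(\cdot,\omega)\rangle.$$

Since $Q_\omega$ and $Q_0$ are probability densities, $A_\omega\ge\max(U_\omega,-2)\ge-\sqrt{2|U_\omega|}$. We claim that $\mathbb E\sqrt{2|U_\omega|}\le2N\sqrt\sigma$.

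In the Hilbert case, $\|g_z\|$ is at most the Lipschitz constant, because $\bar\theta$ is a relative interior point. Also $\|\theta_\omega-\bar\theta\|$ is at most the diameter. Thus $\mathbb E|U_\omega|\le N\sigma$, and the claim follows.

In the finite-dimensional case, the functions $S(z,\cdot)$ span a subspace of $L^1$ of dimension at most $N$. Auerbach's lemma [26] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. So $S(z,\omega)=\sum_ig_i(z)b_i(\omega)$, with at most $N$ terms, $\mathbb E|b_i|=1$ and $|g_i|\le2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{2|U_\omega|}\le\sum_i\Big(2\,\mathbb E|\langle Q_\omega-Q_0,g_i\rangle|\;\mathbb E|b_i|\Big)^{1/2}\le2N\sqrt\sigma .$$

This proves the claim. The term $\langle Q_0,S(\cdot,\omega)\rangle$ has mean zero, and $\mathbb E\langle Q_\omega-Q_0,\ell(\bar\theta)\rangle\ge-\sigma$. The lemma follows. $\square$

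### Proof of Theorem 2

Put $\zeta=2^{-k/8}/8$, and choose for each $v$ a point $\theta_v$ with $\mathcal E_{P_v}(\theta_v)\le\zeta$. For $t_0\le t\le T+1$, define

$$P^{(t)}=\mu(1+\tilde y\eta_{\le t}),\qquad\tilde P^{(t)}=\mu\{1+\tilde y(\eta_{<t}+\eta_t^{v'_t})\},$$

$$D_t=(P^{(t)})^{\otimes m}-(\tilde P^{(t)})^{\otimes m},\qquad\Gamma_t=-\mathbb E\langle D_t,\ell(\theta_v)\rangle,\qquad\bar\theta_t=\mathbb E(\theta_v\mid v_1,\dots,v_{t-1}).$$

Both $P^{(t)}$ and $\tilde P^{(t)}$ are probability densities, so $\Gamma_t\le1$. We show that, for $t_0\le t\le T$ and $\gamma\in\{0,M\}$,

$$\mathbb EL_v(\bar\theta_t)-\mathbb EL_v(\theta_v)\le\Gamma_t-\gamma\Gamma_{t+1}+\operatorname{err}(\gamma),\tag{7}$$

where $\operatorname{err}(\gamma)=(\gamma+k+4)\kappa+2N\sqrt{(\gamma+2)\kappa}$.

*Step 1: a comparison distribution.* Let

$$Q=P_v^{\otimes m}-D_t+\gamma D_{t+1}.$$

This function has total mass one. Each of the five product densities in it equals $\mu^{\otimes m}$ times a factor in $[(1-\delta)^m,(1+\delta)^m]$, by (6). Such a factor is within $2m\delta=1/(5M)$ of one. Hence

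$$Q\ge\mu^{\otimes m}\Big(1-\frac3{5M}-\frac25\Big)\ge0,$$

so $Q$ is a probability density.

*Step 2: a lower bound for the loss under $Q$.* Condition on $v_1,\dots,v_{t-1}$ and $v'$. Define the probability densities

$$B_w=\mu_{<t}\{1+\tilde y(\eta_{<t}+\eta_t^w)\},\qquad Q_0=B_{v'_t}^{\otimes m}.$$

The density $Q_0$ is known, and

$$Q-Q_0=\big\{(\tilde P^{(t)})^{\otimes m}-B_{v'_t}^{\otimes m}\big\}+\big\{P_v^{\otimes m}-(P^{(t)})^{\otimes m}\big\}+\gamma D_{t+1}.$$

The three underlying differences for one observation are

$$B_{v'_t}(\mu_{\ge t}-1),\qquad\mu_{<t}\cdot\tilde y\mu_{\ge t}\eta_{>t},\qquad\mu_{<t}\cdot\tilde y\mu_{\ge t}\big(\eta_{t+1}-\eta_{t+1}^{v'_{t+1}}\big).$$

Lemma 2 applies to each with $n=1$. So the hypothesis of Lemma 3 holds with $\sigma=(\gamma+2)\kappa$. Since $\theta_v$ does not depend on $v'$, its conditional mean is $\bar\theta_t$. Applying Lemma 3 and removing the conditioning gives

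$$\mathbb E\langle Q_0,\ell(\bar\theta_t)\rangle\le\mathbb EL_v(\theta_v)+\Gamma_t-\gamma\Gamma_{t+1}+(\gamma+2)\kappa+2N\sqrt{(\gamma+2)\kappa}.\tag{8}$$

*Step 3: an upper bound for the risk of $\bar\theta_t$.* We have

$$P_v-B_{v_t}=\mu_{<t}\cdot\tilde y\mu_{\ge t}\eta_{>t}+B_{v_t}(\mu_{\ge t}-1).$$

The function $B_w$ is affine in $w$. Thus $B_{v_t}$ is a sum of $k+1$ known functions, each bounded by $2q^{t-1}$, with coefficients $1,v_{t,1},\dots,v_{t,k}$. These coefficients are $0$ or $1$, so they can be absorbed into the hidden factor $\mu_{\ge t}-1$. Lemma 2, with $n=k+2$ and the known function $g=\ell(\bar\theta_t)$, gives

$$\mathbb EL_v(\bar\theta_t)\le\mathbb E\langle B_{v_t}^{\otimes m},\ell(\bar\theta_t)\rangle+(k+2)\kappa=\mathbb E\langle Q_0,\ell(\bar\theta_t)\rangle+(k+2)\kappa.$$

The equality holds because $v_t$ and $v'_t$ have the same distribution given the earlier keys. Together with (8), this proves (7).

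We also need (7) at $t=T+1$ with $\gamma=0$. There $\tilde P^{(T+1)}$ is $P_v$ with its last key replaced by $v'_{T+1}$, because $\mu$ does not involve that key. Jensen's inequality over $v_{T+1}$ gives

$$\mathbb EL_v(\bar\theta_{T+1})=\mathbb EL_{\tilde P^{(T+1)}}(\bar\theta_{T+1})\le\mathbb EL_{\tilde P^{(T+1)}}(\theta_v)=\mathbb EL_v(\theta_v)+\Gamma_{T+1}.$$

*Step 4: iteration.* The left side of (7) is at least $-\zeta$. Taking $\gamma=M$ gives

$$\Gamma_{t+1}\le\{\Gamma_t+\operatorname{err}(M)+\zeta\}/M.$$

Since $M\ge2$, both $\operatorname{err}(M)/(M-1)$ and $\operatorname{err}(0)$ are at most $(k+6)\kappa+4N\sqrt\kappa\le5N\sqrt\kappa$. Starting from $\Gamma_{t_0}\le1$, we obtain

$$\Gamma_{t_1}\le M^{-s}+5N\sqrt\kappa+\zeta.$$

Now take $\gamma=0$ and $t=t_1$ in (7). This gives

$$\mathbb E\,\mathcal E_{P_v}(\bar\theta_{t_1})\le M^{-s}+10N\sqrt\kappa+2\zeta\le\alpha_1,$$

where we used $\sqrt\kappa\le2^{-20}2^{-k/8}$. So $\bar\theta=\bar\theta_{t_1}$ has the required property. $\square$

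### Proof of Theorem 1

Take one of the $J$ procedures, and draw $v$ at random. We construct fitted parameters $\theta^{(1)},\dots,\theta^{(R)}$ such that $\theta^{(j)}$ depends only on $v_1,\dots,v_{js}$.

Given the first $j-1$ of them, the surrogate in round $j$ depends only on $v_1,\dots,v_{(j-1)s}$. Theorem 2, with $t_0=(j-1)s+1$, then provides $\theta^{(j)}$ with expected excess risk at most $\alpha_1$. By Markov's inequality, the probability that some round has excess risk above $\alpha$ is at most $R\alpha_1/\alpha$.

The final score does not depend on $v_{T+1}$. By Lemma 1(b), its regret is at most $\varepsilon$ with probability at most $2^{-k}$. The procedure is therefore $(\alpha,\varepsilon)$-calibrated at $P_v$ with probability at most $R\alpha_1/\alpha+2^{-k}$.

By Lemma 1(a), one of the $J$ procedures must be calibrated at each $P_v$. Hence $1\le J(R\alpha_1/\alpha+2^{-k})$. Since $\alpha\le1$ and $2^{-k}\le\frac12N2^{-k/8}$, inequality (4) follows. The proof for classifiers is identical. $\square$

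## Appendix B: Derivation of the Corollaries and the Upper Bounds

### Proof of Corollary 1

Take $s=2r+2$, $T=Rs$ and $k=\lfloor d/(T+1)\rfloor$. Then $\varepsilon=d^{-26T}$, and (3) holds for large $d$. By (4),

$$N\ge2^{k/8}\left(\varepsilon^r/R-\varepsilon^{r+1}\right).$$

The last factor is inverse-polynomial in $d$. Since $T+1\le5Rr$, we have $k/8\ge d/(40Rr)-1$, and the claim follows. $\square$

### Proof of Corollary 2

Put $b=\Lambda/(60R\log\Lambda)\ge1$, $s=\lfloor b\rfloor\ge b/2$ and $k=\lceil\Lambda^2\rceil$. For small $\varepsilon$ we have $26T\log k\le\Lambda$. All three conditions in (3) follow, uniformly in $R$.

Also $2^{-k/8}\le\varepsilon^{s/2}$, so (4) gives

$$\log(JN/\alpha)\ge\Lambda b/4-\log(2R).$$

Since $\log(2R)\le\log\Lambda\le\Lambda b/100$, the right side is at least $0.24\,\Lambda b=\Lambda^2/(250R\log\Lambda)$. The statement about rounds follows from this bound when $R\le\Lambda/(60\log\Lambda)$, and it is immediate otherwise. $\square$

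### Proof of Corollary 3

Use the parameters of the preceding proof with $R=1$. Take one machine, with penalty $\lambda'\ge\lambda$. The optimality condition gives $\|f_P\|\le1/\lambda'$. On the ball of that radius, the loss

$$\ell(f;z)=\frac14+\frac{\lambda'}2\Big\{\psi(f;z)-\psi(0;z)+\frac{\lambda'}2\|f\|^2\Big\}$$

takes values in $[0,1]$ and is $\lambda'$-Lipschitz. So it has size at most $2$. Strong convexity gives $\mathcal E_P(f)\ge\lambda'^2\|f-f_P\|^2/4$.

By Theorem 2 there is a score $\bar f$, not depending on $v_{T+1}$, such that

$$\mathbb E\|\bar f-f_{P_v}\|\le2\sqrt{\alpha_1}/\lambda\le4\varepsilon^{s/4}/\lambda.$$

At resolution $\tau$, the expected sign in (1) is a $(2/\tau)$-Lipschitz function of $f(X)-f(X')$. The regrets of the two reported scores therefore differ by at most $4\|\bar f-f_{P_v}\|/\tau$.

By Lemma 1(b) and Markov's inequality, the reported score $f_{P_v}$ has regret at most $\varepsilon/2$ with probability at most $2^{-k}+32\,\varepsilon^{s/4-1}/(\lambda\tau)$. Summing over the $J$ machines gives $J/(\lambda\tau)\ge\varepsilon^{1-s/4}/33$. This proves the claim, because $s/4\sim\Lambda/(240\log\Lambda)$. $\square$

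### Proof of Proposition 1

Write $p=p(X)$, $p'=p(X')$ and $\Delta=X-X'$.

*Ramp loss.* Let $h(u)=\min\{1,(1/2-u)_+\}$, and take $\ell=y_1(1-y_2)h\{\theta^T(x_1-x_2)\}$ on the set $\|\theta\|_1\le4/\varepsilon$. The score is $\theta^Tx$. Since $1-2h$ is odd, $4L_P(\theta)$ differs by a constant from

$$\Psi(\theta)=\mathbb E\big[|p-p'|-(p-p')\{1-2h(\theta^T\Delta)\}\big].$$

Comparing integrands with (1) shows that the regret is at most $2\Psi(\theta)$. At $\theta=4\beta/\varepsilon$, the integrand is at most $|p-p'|$ and vanishes unless $|\beta^T\Delta|<\varepsilon/8$. Hence $\Psi(4\beta/\varepsilon)\le\varepsilon/4$, and the regret of any $\theta$ is at most $8\mathcal E_P(\theta)+\varepsilon/2$.

*Known link.* Take $\ell=\frac12+\frac12\int_0^{\theta^Tx}\{G(u)-y\}\,du$ on the set $\|\theta\|_1\le1$, with score $f=G(\theta^Tx)$. Since $G$ is monotone and 2-Lipschitz, $\mathcal E_P(\theta)\ge\mathbb E(f-p)^2/8$. Now apply (2).

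*Histogram.* Divide $[-1,1]^d$ into $\lceil32/\varepsilon\rceil^d$ equal cubes. On each cube, $p$ varies by at most $\varepsilon/8$. Fit one value in $[0,1]$ per cube with squared error loss. Then $\mathbb E|f-p|\le\mathcal E_P^{1/2}+\varepsilon/8$, and (2) applies.

*Many rounds.* Let $\nu=1/\lceil608/\varepsilon^2\rceil$, and start from $f=0$. In each round, let $g$ range over the $d$ coordinates of $x$ and the indicators $1\{f\ge i\nu\}$, $0\le i\le1/\nu$. There are $N=d+1+1/\nu$ such functions. Fit $\theta\in[-1,1]^N$ with the loss

$$\frac1{4N}\sum_g\big[\theta_g-\{y-f(x)\}g(x)\big]^2.$$

Accuracy $\alpha=\nu^2/(4N)$ determines every $\mathbb E\{(p-f)g\}$ to within $\nu$. If some $|\theta_g|\ge2\nu$, replace $f$ by $f+\nu\operatorname{sgn}(\theta_g)g$, clipped to $[0,1]$. This lowers $\mathbb E(p-f)^2$ by at least $\nu^2$. So within $\nu^{-2}+1$ rounds no update is made, and then $|\mathbb E\{(p-f)g\}|\le3\nu$ for every $g$. Output $\tilde f$, which is $f$ rounded down to a multiple of $\nu$.

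Extend $G$ to a nondecreasing 2-Lipschitz map of $[-3/2,3/2]$ onto $[0,1]$, and let $G^{-1}$ be a nondecreasing right inverse. The function $\beta^Tx-G^{-1}(\tilde f)$ is bounded by $5/2$. It is a linear combination of the functions $g$, with coefficients whose absolute values sum to at most $11/2$. Therefore

$$\tfrac12\mathbb E(p-\tilde f)^2\le\mathbb E\big[(p-\tilde f)\{\beta^TX-G^{-1}(\tilde f)\}\big]\le\tfrac{11}2\cdot3\nu+\tfrac52\nu=19\nu.$$

By (2), the regret is at most $4\sqrt{38\nu}\le\varepsilon$. $\square$
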